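\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\huge Stabilizing a Linear Plant with a Data-Caching Energy Harvesting Actuator: The Exact Mean-Square Limit and the Cost of Small Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when an actuator that caches data and harvests energy can stabilize a linear Gaussian plant in mean square. Data and energy packets arrive as independent Bernoulli processes with rates $\lambda_1$ and $\lambda_2$, and an action of any amplitude consumes one packet of each kind. Suppose that the plant is stabilizable, has spectral radius $\rho$ and has all its modes excited by noise, and that packets carry its state. We prove that the actuator can stabilize it if and only if $(1-\min\{\lambda_1,\lambda_2\})\rho^2<1$. A one-packet cache and a one-packet battery attain this limit in every dimension. We also give the criterion for noisy partial measurements. We then study the worst case over scalar autoregressive plants of order $d$ with poles in a fixed disk of radius greater than one, for state packets and fixed rates inside the limit with $\lambda_2<1$. With room for $K$ packets of each kind, where $K$ is at most a small multiple of $d$, the optimal mean-square cost $J$ satisfies $\ln\ln J=\Theta(d/K+\ln d)$. For $K=1$, the actuator must be prepared to withhold a feasible action until the age of actuation reaches $e^{\Theta(d)}$.
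\end{abstract}

\section{Introduction}

Goal-oriented communication judges an update by what the receiver achieves with it. When the receiver is an actuator powered by energy harvesting (EH), an update has no effect until there is energy to act on it. Nikkhah, Ephremides, and Pappas \cite{source} modeled this with a one-packet cache and a one-packet battery. They computed the average \textit{age of actuation (AoA)} and \textit{age of actuated information (AoAI)} of an actuator that acts as soon as it can, and found that more frequent updates can increase the AoA. Their later work treats other queues \cite{journal} and AoA-optimal transmission \cite{sched}. These ages stand in for a goal that is left unspecified. We take the basic goal of feedback, keeping an unstable process bounded, and ask when such an actuator can achieve it.

Networked control offers two candidate answers. Suppose that inputs are lost independently with probability $p$. If the input matrix is invertible, mean-square stabilization is possible exactly when $p\rho^2<1$, where $\rho$ is the spectral radius. With a single input, the condition is $p\mathcal M^2<1$, where $\mathcal M$ is the product of the moduli of the unstable eigenvalues \cite{elia,schenato}. The second condition can be exponentially more demanding in the dimension. Lost measurements lead to related thresholds \cite{sinopoli}, and there nonuniform sampling can recover the spectral-radius condition \cite{park}. The closest work on EH that we know is \cite{watkins}, which tests the stability of loops with an EH sensor under given feedback gains, for greedy and more general transmission policies. That waiting can improve timeliness was shown in \cite{yates}.

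This paper optimizes both the times and the values of the actions, for linear Gaussian plants, Bernoulli arrivals, and a fixed energy cost per action. We show that the unit cache and unit battery of \cite{source} replace $\mathcal M$ by $\rho$ when packets carry the state, and that no larger finite storage does better. The action times are essential: for a single-input plant, acting as soon as possible remains subject to a condition on $\mathcal M$, however large the storage.

Our policy plans $d$ actions that together cancel the $d$-dimensional state. Storage lets it perform an action at a prearranged time, with a failure probability that decays exponentially in the preceding wait. Inside the limit, this decay is faster than the growth of the squared state. It therefore suffices to make each wait long compared with all the earlier ones.

Such a plan is exponentially long, and our second result is that this cannot be avoided in the worst case. For a class of autoregressive plants and storage $K$ up to a small multiple of $d$, we prove upper and lower bounds on the optimal cost that are both doubly exponential in $d/K$. The lower bound covers all causal policies, including those that choose their action times from the content of the packets.

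\section{System Model}

Time is slotted. The plant has state $x_t\in\mathbb R^d$ and evolves as
\begin{equation}\label{plant}
x_{t+1}=Fx_t+Gu_t+w_t,\qquad x_0=0 .
\end{equation}
The $w_t$ are independent $\mathcal N(0,\Sigma)$ vectors. We assume that $(F,\Sigma)$ is controllable, so that noise excites every mode. Let $\rho$ be the spectral radius of $F$, and let $\mathcal M=\prod_i\max\{1,|\mu_i|\}$, where the $\mu_i$ are its eigenvalues.

In each slot a data packet arrives with probability $\lambda_1>0$ and an energy packet with probability $\lambda_2>0$. We write $\bar\lambda_i=1-\lambda_i$ and $q=\max\{\bar\lambda_1,\bar\lambda_2\}$. A data packet arriving in slot $t$ carries $Hx_t+v_t$, where the $v_t$ are independent and identically distributed centered Gaussian vectors. All arrivals and noises are independent. When $H=I$ and $v_t=0$, we speak of \textit{state packets}.

The cache and the battery start empty, and each holds $K$ packets, with $1\le K<\infty$. A new data packet displaces the oldest one if the cache is full. A packet of either kind is available from its arrival slot on, and at most $K$ of each kind are carried to the next slot. The case $K=1$ is the system of \cite{source}. The actuator is \textit{ready} when a packet of each kind is available. It may then act, which consumes one of each and applies an arbitrary input $u_t$. In all other slots $u_t=0$.

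A \textit{policy} chooses the action times and the inputs causally, from the arrivals and the packet contents seen so far. It may have memory and may be nonlinear, time-varying, and randomized. It is \textit{greedy} if it acts whenever it is ready, and \textit{stabilizing} if $\sup_t\E\|x_t\|^2<\infty$.

The actuator knows its own inputs, so the Kalman filter applies under every policy \cite{sinopoli,schenato}. Let $\hat x_t$ and $\Pi_t$ be the conditional mean and covariance of $x_t$ after the arrivals of slot $t$. Then $\Pi_t$ depends only on the data arrival times up to $t$, and
\begin{gather}
\hat x_{t+1}=F\hat x_t+Gu_t+\varepsilon_{t+1},\label{filter}\\
\E\|x_t\|^2=\E\|\hat x_t\|^2+\E\tr\Pi_t.\label{split}
\end{gather}
Given all arrivals, the $\varepsilon_t$ are independent and centered, with covariance at most $F\Pi_{t-1}F^\top+\Sigma$. We call the plant \textit{trackable} if $\sup_t\E\tr\Pi_t<\infty$. This property involves neither energy nor storage, and is the subject of \cite{sinopoli,park}.

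\section{Analytical Results}

In this section, we give the stabilizability limit, compare it with greedy actuation, and quantify the cost of attaining it.

\subsection{The Stabilizability Limit}

\begin{theorem}\label{limit}
For every finite $K\ge1$, a stabilizing policy exists if and only if $(F,G)$ is stabilizable, the plant is trackable, and $\bar\lambda_2\rho^2<1$. For state packets and stabilizable $(F,G)$, the criterion is
\begin{equation}\label{criterion}
\max\{\bar\lambda_1,\bar\lambda_2\}\,\rho^2<1 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

For $K=1$ and a controllable plant, the policy uses gains $L_1,\dots,L_d$ and AoA thresholds $n_1,\dots,n_{d-1}$. Action $i$ applies $L_i\hat x_t$. After it, the actuator waits until the AoA equals $n_i$ and performs action $i+1$ if it is ready in that slot. If it is not, or if action $d$ has been performed, it returns to action $1$ at the first opportunity. With state packets, each input is computed from the cached packet, its age, and the index $i$.

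\subsection{Greedy Actuation}

The next statement is the single-input bound of \cite{elia,schenato}, applied to the present model for comparison. Having no cache, or no battery, means that a packet of that kind can be spent only in its arrival slot.

\begin{proposition}\label{greedy}
Let $u_t$ be scalar. For any $K$, a greedy policy can be stabilizing only if $\bar\lambda_1\bar\lambda_2\mathcal M^2<1$. With no cache, stabilization requires $\bar\lambda_1\mathcal M^2<1$. With no battery, it requires $\bar\lambda_2\mathcal M^2<1$.
\end{proposition}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

Thus the cache, the battery, and the freedom to wait are all needed to attain \eqref{criterion} for every plant.

\subsection{The Cost of Small Storage}

Fix $a>1$, $\lambda_1\in(0,1]$, and $\lambda_2\in(0,1)$ with $qa^2<1$. Let $\mathcal P_d$ consist of the real scalar plants
\begin{equation}\label{ar}
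y_{t+1}+\alpha_1y_t+\dots+\alpha_dy_{t-d+1}=u_t+w_t
\end{equation}
with $w_t\sim\mathcal N(0,1)$, for which all roots of $\chi(z)=z^d+\alpha_1z^{d-1}+\dots+\alpha_d$ lie in $|z|\le a$. Packets carry the state $x_t=(y_t,\dots,y_{t-d+1})^\top$. By Theorem \ref{limit}, each of these plants can be stabilized with $K=1$. Define
\[
J(d,K)=\sup_{\mathcal P_d}\ \inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\E\|x_t\|^2 .
\]

\begin{theorem}\label{cost}
There are $c,C>0$, depending only on $a,\lambda_1,\lambda_2$, such that
\begin{align*}
\ln J(d,K)&\le d^2e^{Cd/K}&&\text{for }1\le K\le d,\\
\ln J(d,K)&\ge d\,e^{cd/K}&&\text{for }1\le K\le cd .
\end{align*}
In the second range, $\ln\ln J(d,K)=\Theta(d/K+\ln d)$.
\end{theorem}
\begin{proof}
See Appendices \ref{appC} and \ref{appD}.
\end{proof}

\subsection{The Relations between Stability, AoA, and AoAI}

The AoA is the time since the last action, and the AoAI is the time since the generation of the packet used in that action \cite{source}. Call a policy \textit{$W$-prompt} if it acts whenever it is ready and at least $W$ slots have passed since its last action (or since slot $-1$, if it has not yet acted). Greedy policies are the $1$-prompt ones.

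\begin{theorem}\label{prompt}
Let $K=1$, and let $a,\lambda_1,\lambda_2$ be as in Theorem \ref{cost}. Let $W(d)$ be the least $W$ such that every plant in $\mathcal P_d$ has a stabilizing $W$-prompt policy. Then $W(d)=e^{\Theta(d)}$ as $d\to\infty$.
\end{theorem}
\begin{proof}
See Appendices \ref{appC} and \ref{appD}.
\end{proof}

Theorem \ref{prompt} concerns the largest AoA at which a policy still declines to act. It makes no claim about the average AoA.

\begin{remark}
For $\rho>1$, condition \eqref{criterion} can be stated in the metrics of \cite{source}. Let $A\le AI$ be the steady-state AoA and AoAI under greedy actuation with $K=1$. Then
\[
q\rho^2<1\iff\E\rho^{2AI}<\infty\iff\E\rho^{2A}<\infty .
\]
To see this, look back to the last energy arrival, and from there to the last data arrival. That data packet or a fresher one has been actuated, so $AI$ is at most a sum of two independent geometric variables with parameters $\lambda_1$ and $\lambda_2$. Conversely, the store of the scarcer resource is empty with positive probability, so $\Pr(A>n)$ is at least a constant times $q^n$. The tails of the greedy ages therefore identify the exact limit, although greedy actuation need not attain it.
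\end{remark}

\section{Numerical Results}

In this section, we evaluate the conditions above for $\chi(z)=z^d-a^d$, with $a=1.2$, state packets, and $\lambda_1=\lambda_2=\lambda$. This plant consists of $d$ interleaved scalar recursions, and each slot gives access to one of them. The input $u_t=-a^dy_{t-d+1}$ resets that recursion, so $d$ actions whose gaps are all congruent to $1$ modulo $d$ reset the whole state.

Table \ref{tab} lists the value that $\lambda$ must exceed. The first row is $1-a^{-2}$, which is necessary and sufficient by Theorem \ref{limit}. The other rows are $1-a^{-d}$ and $1-a^{-2d}$, which are necessary by Proposition \ref{greedy}. For $d=16$, waiting succeeds with arrivals in $31\%$ of the slots, whereas every greedy policy fails with arrivals in $94\%$ of them.

\begin{table}[t]
\centering
\caption{Arrival rate that must be exceeded, for $a=1.2$.}
\label{tab}
\begin{tabular}{|l|c|c|c|c|}
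\hline
 & $d=2$ & $d=4$ & $d=8$ & $d=16$\\ \hline
Best policy, $K=1$ & 0.306 & 0.306 & 0.306 & 0.306\\ \hline
Greedy, any $K$ & 0.306 & 0.518 & 0.767 & 0.946\\ \hline
No cache or no battery & 0.518 & 0.767 & 0.946 & 0.997\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We have characterized the linear Gaussian plants that a data-caching EH actuator can stabilize in mean square under Bernoulli arrivals. One stored packet of each kind attains the limit. Further storage leaves the limit unchanged but governs the worst-case cost, which for autoregressive plants is doubly exponential in the order per stored packet. The analysis assumes that the energy of an action does not depend on its amplitude. Amplitude-dependent energy, the best constants in Theorem \ref{cost}, and the exact greedy threshold are not settled here.

\appendices

\section{Proof of Theorem 1: The Stabilizability Limit}\label{appA}

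\subsection{Necessity}

Every left eigenvector $\xi$ of $F$ has $\xi\Sigma\xi^*>0$, because $(F,\Sigma)$ is controllable. If $(F,G)$ is not stabilizable, some such $\xi$ has $\xi G=0$ and an eigenvalue of modulus at least $1$. Then $\E|\xi x_t|^2\ge t\,\xi\Sigma\xi^*$. Trackability is necessary by \eqref{split}.

From now on, let $\xi F=\mu\xi$ with $|\mu|=\rho$. The noise $w_{t-1-j}$ is unobserved at time $t$ if no data arrive in slots $t-j,\dots,t$. Hence
\begin{equation}\label{error}
\E\Pi_t\succeq\sum_{j<t}\bar\lambda_1^{\,j+1}F^j\Sigma(F^j)^\top,
\end{equation}
with equality for state packets. Multiplying by $\xi$ and $\xi^*$ shows that trackability implies $\bar\lambda_1\rho^2<1$. For state packets the two are equivalent.

It remains to exclude $\bar\lambda_2\rho^2\ge1$. Assume this inequality, fix a policy, and put $\zeta_t=\xi x_t$. Let $\E_s$ denote expectation when energy arrives in slot $s-1$ and never afterwards. Conditioning on the last energy arrival before slot $t$ and summing over $t$ gives
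\begin{equation}\label{drought}
\sum_{t=1}^{2T}\E|\zeta_t|^2\ge\lambda_2\sum_{s=1}^{T}\E_s\sum_{k=0}^{T}\bar\lambda_2^{\,k}|\zeta_{s+k}|^2 .
\end{equation}
Choose $\epsilon>0$ such that $\Pr(|\xi w_0+z|\le\epsilon)\le1/(4K+4)$ for all $z\in\mathbb C$. Given $X>0$, choose $0=k_0<\dots<k_{K+1}=T$ with
\[
(k_{j+1}-k_j)\,\epsilon^2\bar\lambda_2^{\,k_j+1}\ge2X .
\]
For $0\le j\le K$, window $j$ consists of slots $s+k_j,\dots,s+k_{j+1}-1$. For $k_j<k\le k_{j+1}$, let $\zeta^\circ_k$ be the value that $\zeta_{s+k}$ would take if the inputs in window $j$ were zero. It equals $\mu^{k-k_j-1}\xi w_{s+k_j}$ plus an independent variable. Therefore
\[
\bar\lambda_2^{\,k}|\zeta_k^\circ|^2\ge\epsilon^2\bar\lambda_2^{\,k_j+1}
\]
except with probability at most $1/(4K+4)$. By Markov's inequality and a union bound, with probability at least $1/2$ this holds for at least half of the values of $k$ in every window.

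At most $K$ actions occur from slot $s$ on. Some window thus contains none, and in it $\zeta_{s+k}=\zeta_k^\circ$. Each expectation $\E_s$ in \eqref{drought} is consequently at least $X/2$, so $\sup_t\E|\zeta_t|^2\ge\lambda_2X/4$. Since $X$ is arbitrary, the policy is not stabilizing.

\subsection{A Cancelling Plan with Long Gaps}

Assume now the three conditions of the theorem, so that $q\rho^2<1$. Suppose first that $(F,G)$ is controllable. Let $\sigma>0$ be the $d$th singular value of $[G,FG,\dots,F^{d-1}G]$, and put
\[
\beta=1+\|F\|+\frac{\sqrt d\,\|G\|}{\sigma}\max_{1\le j\le d}\|F^j\| .
\]
The next lemma adapts the usual rank reduction of deadbeat control. Its essential feature is that $\beta$ does not depend on the gaps.

\begin{lemma}\label{plan}
For any positive integers $N_1,\dots,N_{d-1}$, there are integers $n_i\in[N_i,N_i+d)$ and matrices $M_i=F+GL_i$ with $\|M_i\|\le\beta$ such that
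\[
M_dF^{n_{d-1}-1}M_{d-1}\cdots F^{n_1-1}M_1=0 .
\]
\end{lemma}
\begin{proof}
For any real unit row vector $\xi$, some $0\le j<d$ has $\|\xi F^jG\|\ge\sigma/\sqrt d$. Set
\[
\eta=\xi F^j,\qquad L=-\frac{(\eta G)^\top\eta F}{\|\eta G\|^2}.
\]
Then $\eta\ne0$, $\eta(F+GL)=0$, and $\|F+GL\|\le\beta$. Applied to an arbitrary $\xi$, this gives $M_d$ of rank at most $d-1$.

Proceed backward. Suppose that the partial product $P$ from $M_d$ to $M_{i+1}$ has rank at most $i$. If $PF^{N_i-1}=0$, take $n_i=N_i$ and $L_i=0$. Otherwise apply the construction to a unit vector $\xi$ in the row space of $PF^{N_i-1}$, and take $n_i=N_i+j$ and $L_i=L$. The vector $\eta$ lies in the row space of $PF^{n_i-1}$ and is annihilated by $M_i$. Hence $PF^{n_i-1}M_i$ has rank at most $i-1$. At $i=1$ the rank is zero.
\end{proof}

\subsection{The Policy}

Larger stores can simulate smaller ones, so assume $K\le d$. Choose $\gamma>\max\{1,\rho\}$ and $\delta\in(0,1)$ with $\kappa=(q+\delta)\gamma^2<1$. Choose $D\ge1$ with $\|F^j\|\le D\gamma^j$ for all $j\ge0$, and put $D_1=D^{d+1}\beta^d$. A product of $\ell$ matrices, at most $d$ of which are among the $M_i$ and the rest equal to $F$, has norm at most $D_1\gamma^\ell$.

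Call the actuator \textit{stocked} if at least $K$ packets of each kind are available. From the end of any slot, let $V\ge1$ be the number of slots until it is stocked, if it takes no action meanwhile. If $V>v$, some resource has had fewer than $K$ arrivals in $v$ slots. The Chernoff bound gives $\Pr(V>v)\le2\delta^{-K}(q+\delta)^v$, conditionally on any past. With $Q=2\delta^{-K}\gamma^2/(1-\kappa)$, it follows that
\begin{equation}\label{tail}
\E[\gamma^{2V}\mathbf 1_{V>N}]\le Q\kappa^N,\qquad
\E[V\gamma^{2V}]\le\frac{Q}{1-\kappa}.
\end{equation}

Define $s_1=0$ and $s_{i+1}=s_i+N_i+d$ for $i<d$. Here $N_i=1$ if $K$ does not divide $i$. Otherwise, $N_i$ is the least positive integer with
\begin{equation}\label{gaps}
D_1^2\gamma^{2s_i}Q\kappa^{N_i}\le\frac1{2d}.
\end{equation}
Apply Lemma \ref{plan}, and put $\tau_i=n_1+\dots+n_{i-1}\le s_i$.

The policy waits until it is stocked, and that slot begins a \textit{round}. Action $i$ is planned $\tau_i$ slots after the beginning of the round, with input $L_i\hat x_t$. If $K$ divides $i<d$, the policy checks in the slot planned for action $i+1$ that it is stocked, and abandons the plan if it is not. These checks make every action feasible. After an abandonment or after action $d$, the next round begins in the first later slot in which the actuator is stocked. A round lasts until the next one begins.

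The action times are generated by a time-invariant automaton driven by the arrivals. It records the two storage levels and the position in the plan, so it has at most $S=(K+1)^2(\tau_d+2)$ states.

\subsection{The Second Moment}

In \eqref{filter}, a slot multiplies $\hat x_t$ by $M_i$ if action $i$ occurs, and by $F$ otherwise. Let $\Phi(t,s)$ be the product over slots $s,\dots,t-1$, so that $\hat x_t=\sum_{s=1}^t\Phi(t,s)\varepsilon_s$.

The product over a round whose plan is completed is zero. If the plan is abandoned after action $i$, the wait $V$ following that action exceeds $N_i$, and the round has length $\tau_i+V$. By \eqref{tail} and \eqref{gaps}, the product over a round therefore has expected squared norm at most $1/2$, given the past.

Any round, or the remainder of one, lasts at most $\tau_d+V$ slots, where $V$ is the wait after its plan ends. The same holds for the initial wait. By \eqref{tail}, the squared norms of the initial partial products of such a stretch, including the empty and full ones, have conditional expected sum at most
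\[
\Omega=D_1^2(\tau_d+2)\gamma^{2\tau_d}\frac{Q}{1-\kappa}\ge1 .
\]
Split $\Phi$ at the beginnings of rounds. From any automaton state at the end of slot $s-1$, we obtain
\[
\sum_{k\ge0}\E\|\Phi(s+k,s)\|^2\le\Omega+\Omega\sum_{r\ge0}2^{-r}\Omega\le3\Omega^2 .
\]
Let $\psi(k)$ be the sum of the $k$th term over all automaton states. It does not depend on $s$, and $\sum_k\psi(k)\le3S\Omega^2$. Since $\Pi_{s-1}$ is determined by the arrivals before slot $s$,
\begin{align}
\E\|\hat x_t\|^2&\le\sum_{s=1}^t\psi(t-s)\,\E\tr(F\Pi_{s-1}F^\top+\Sigma)\notag\\
&\le3S\Omega^2\sup_s\E\tr(F\Pi_sF^\top+\Sigma).\label{moment}
\end{align}
Trackability and \eqref{split} show that the policy is stabilizing.

If $(F,G)$ is only stabilizable, split \eqref{filter} into the blocks with eigenvalues of modulus at least $1$ and less than $1$. The first block is controllable, and we apply the construction to it. The resulting inputs have bounded second moment. The second block is stable and is driven by these inputs and the $\varepsilon_t$, so its second moment is bounded too. \hfill$\square$

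\section{Proof of Proposition 1: Greedy Actuation}\label{appB}

Under greedy actuation, induction shows that at least one store is empty at the end of every slot. Hence no action occurs in a slot without an arrival. In each of the three cases, therefore, $u_t=0$ on an event that is independent of $x_t$ and has probability $p=\bar\lambda_1\bar\lambda_2$, $\bar\lambda_1$, or $\bar\lambda_2$, respectively.

Suppose that $p\mathcal M^2\ge1$, and restrict the plant to the block of eigenvalues outside the unit circle, so that $|\det F|=\mathcal M$. If $G=0$ there, the state is unbounded in mean square. Otherwise use the modified Riccati recursion \cite{schenato} with $P_0=I$ and
\[
P_{j+1}=F^\top\Big(P_j-(1-p)\frac{P_jGG^\top P_j}{G^\top P_jG}\Big)F .
\]
Minimizing over $u_t$ gives $\E x_{t+1}^\top P_jx_{t+1}\ge\E x_t^\top P_{j+1}x_t+\tr P_j\Sigma$. Thus $\E\|x_t\|^2\ge\sum_{j<t}\tr P_j\Sigma$.

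We have $P_{j+1}\succeq pF^\top P_jF\succ0$ and $\det P_{j+1}=p\mathcal M^2\det P_j\ge1$, so $\tr P_j\ge1$. It follows that
\[
\sum_{i<d}\tr P_{j+i}\Sigma\ge p^d\lambda_{\min}\Big(\sum_{i<d}F^i\Sigma(F^i)^\top\Big)>0
\]
for every $j$. Hence $\E\|x_t\|^2\to\infty$. \hfill$\square$

\section{Proof of Theorems 2 and 3: The Upper Bounds}\label{appC}

We use the policy of Appendix \ref{appA}, with $\gamma>a$ and $\delta$ depending only on $a$ and $q$. Implied constants depend only on $a,\lambda_1,\lambda_2$.

For a plant in $\mathcal P_d$ we have $1+\sum_i|\alpha_i|\le(1+a)^d$. Its impulse response $h_j$, the coefficient of $z^j$ in $\prod_i(1-\mu_iz)^{-1}$, satisfies $|h_j|\le(1-a/\gamma)^{-d}\gamma^j$. An initial state of norm $1$ acts in \eqref{ar} like $d$ consecutive inputs of size at most $(1+a)^d$. We may therefore take $D=e^{O(d)}$.

The controllability matrix is upper triangular Toeplitz with first row $(h_0,\dots,h_{d-1})$. Its inverse has the same form, with first row $(1,\alpha_1,\dots,\alpha_{d-1})$. Thus $\sigma\ge(1+a)^{-d}$, $\beta=e^{O(d)}$, and $D_1=e^{O(d^2)}$. Also $Q=e^{O(d)}$ for $K\le d$.

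Now \eqref{gaps} gives $N_i=O(s_i+d^2)$. Over $K$ consecutive indices, $s_i+d^2$ therefore grows by at most a constant factor, and
\[
\tau_d\le s_d\le d^2e^{O(d/K)} .
\]
Equality in \eqref{error} gives $\E\tr\Pi_t\le D^2/(1-q\gamma^2)$. By \eqref{split} and \eqref{moment}, $\ln J(d,K)\le O(d^2+\tau_d)$, which is the upper bound of Theorem \ref{cost}.

For $K=1$, being stocked is the same as being ready. The policy is then $W$-prompt with $W=\max\{1,\tau_d\}=e^{O(d)}$, which is the upper bound of Theorem \ref{prompt}. \hfill$\square$

\section{Proof of Theorems 2 and 3: The Lower Bounds}\label{appD}

The argument follows states that cannot be nearly cancelled by a few future actions. We show that a policy either lets a relatively short energy outage restore such a state, or performs its significant actions at geometrically spaced times. In both cases the state grows for a long time.

\subsection{The Plant and the Claim}

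Put $\Gamma=2^{10}$, $R=\Gamma^4$, and $\pi=\lambda_1\bar\lambda_2\in(0,1)$. Choose $\phi\in(0,\frac12]$ and then an integer $b\ge1$ such that
\begin{equation}\label{consts}
\pi^{2\phi}\ge a^{-1/2},\qquad \pi^b\le\tfrac12,\qquad a^{b/2}\ge R^5 .
\end{equation}
Let $m=\lfloor(d-b)/(8b)\rfloor$ and $n=8m+1$, so that $bn\le d$. Consider the plant in $\mathcal P_d$ with
\[
\chi(z)=z^{d-bn}(z^b-a^b)^n,
\]
and put $T^*=\lfloor m(1+\phi)^{\lfloor m/K\rfloor}\rfloor$. If $c>0$ is small enough and $1\le K\le cd$, then $m\ge d/(16b)$ and
\begin{equation}\label{sizes}
K\le m,\qquad \phi m\ge1,\qquad T^*\ge2d\,e^{cd/K}\ge2n .
\end{equation}

Fix a policy and integers $t_0\ge0$ and $T\ge2n$. We prove
\begin{equation}\label{claim}
\E\|x_{t_0+bT+1}\|^2\ge e^T
\end{equation}
under either of the following hypotheses.
\begin{itemize}
\item[(H1)] $T\le T^*$.
\item[(H2)] $K=1$, the policy is $W$-prompt, and $m+2(W+1)/\phi\le T^*$.
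\end{itemize}
Since $t_0$ is arbitrary, (H1) with $T=T^*$ gives the lower bound of Theorem \ref{cost}. Under (H2), $T$ is arbitrary, so the policy is not stabilizing. For large $d$, (H2) covers every $W\le e^{cd}$, which gives the lower bound of Theorem \ref{prompt}.

Take $y_t$, $u_t$, and $w_t$ to be zero for $t<0$. For $j\in\mathbb Z$, define
\begin{gather*}
\tilde y_j=a^{-bj}y_{t_0+bj+1},\\
\tilde u_j=a^{-bj}u_{t_0+bj},\qquad \tilde w_j=a^{-bj}w_{t_0+bj}.
\end{gather*}
Then \eqref{ar} gives
\begin{equation}\label{diff}
\sum_{l=0}^n(-1)^l\binom nl\tilde y_{j-l}=\tilde u_j+\tilde w_j .
\end{equation}
Let $Z_j$ be the finitely supported sequence with entries $\tilde u_i+\tilde w_i$ for $i\le j$ and $0$ for $i>j$.

\subsection{A Family of Seminorms}

For a finitely supported real sequence $g$ and $j\in\mathbb Z$, let
\[
|g|_j=\sup_f\Big|\sum_ig_if(i)\Big| .
\]
The supremum is over real polynomials $f$ of degree less than $n$ with $|f(i)|\le\Gamma^{|i-j|}$ for all $i\in\mathbb Z$. Directly from the definition,
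\begin{equation}\label{semi}
|g|_j\le\sum_i|g_i|\Gamma^{|i-j|},\qquad |g|_j\le\Gamma^{|j-k|}|g|_k .
\end{equation}
The next lemma is a quantitative form of the interpolation argument behind the minimum distance of Reed--Solomon codes.

\begin{lemma}\label{sparse}
If $g$ has at most $6m+1$ nonzero entries, then $|g_i|\le|g|_i$ for every $i$.
\end{lemma}
\begin{proof}
Assume $g_i\ne0$. Let $\mathcal S$ consist of the other indices in the support of $g$ and the integers $s$ with $0<|s-i|\le m$. Then $|\mathcal S|\le8m<n$. Put $f(x)=\prod_{s\in\mathcal S}(x-s)/(i-s)$, so that $\sum_sg_sf(s)=g_i$. We have $f(i)=1$, and $f$ vanishes at the other integers within distance $m$ of $i$. Let $k_+$ and $k_-$ count the elements of $\mathcal S$ above and below $i$. At an integer $x$ with $|x-i|=h>m$,
\begin{align*}
|f(x)|&\le\prod_{s\in\mathcal S}\Big(1+\frac h{|i-s|}\Big)\\
&\le\binom{h+k_+}{h}\binom{h+k_-}{h}\le2^{2h+8m}\le\Gamma^h .
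\end{align*}
Thus $f$ is admissible in the definition of $|g|_i$.
\end{proof}

Multiply \eqref{diff} by $f(j)$, where $f$ is admissible for $|\cdot|_T$, and sum over $j\le T$. The coefficient of $\tilde y_h$ vanishes for $h\le T-n$, since it is an $n$th difference of $f$. The remaining $n$ coefficients have modulus at most $2^n\Gamma^n$, and the corresponding outputs are coordinates of $x_{t_0+bT+1}$. Hence
\begin{equation}\label{state}
|Z_T|_T\le(4\Gamma)^na^{-b(T-n)}\|x_{t_0+bT+1}\| .
\end{equation}

\subsection{Hard Histories}

Put $\theta_j=R^{-j}/2$. Call $Z_j$ \textit{hard} if $|Z_j+g|_j\ge\theta_j$ for every $g$ with at most $2m$ nonzero entries, all at indices greater than $j$.

The variable $\tilde w_0$ is standard Gaussian and independent of the other terms of $Z_0$. Fix those terms. If two values of $\tilde w_0$ both make $Z_0$ not hard, subtracting the two witnessing sequences $Z_0+g$ gives a sequence with at most $4m+1$ nonzero entries and seminorm $|\cdot|_0$ less than $1$. By Lemma \ref{sparse}, the two values differ by less than $1$. So $Z_0$ is hard with probability at least $1/2$.

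Let $\mathcal E$ be the event that $Z_0$ is hard and $|w_{t_0+bj}|\le1$ for $1\le j\le T$. Then $\Pr(\mathcal E)\ge2^{-T-1}$. On $\mathcal E$, \eqref{consts} gives $|\tilde w_j|\le\theta_j$ for $1\le j\le T$, and so
\begin{equation}\label{noise}
\sum_{s<i\le T}|\tilde w_i|\Gamma^{i-s}\le\frac{\theta_s}{\Gamma^3-1},\qquad 0\le s\le T .
\end{equation}

For $j\ge1$, block $j$ consists of slots $t_0+b(j-1)+1,\dots,t_0+bj$. Call it \textit{dry} if each of its slots has a data arrival and no energy arrival. Generate the arrivals of block $j$ from a Bernoulli$(\pi^b)$ variable $\omega_j$ and an independent pattern drawn conditionally on not being dry. The block is dry if $\omega_j=1$ and follows that pattern otherwise.

Now fix all randomness except the $\omega_j$, including that of the policy, and assume that $\mathcal E$ holds. By causality, $Z_j$ is a function of the string $\omega_1\cdots\omega_j$. We call the string hard if $Z_j$ is. The empty string is hard.

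\begin{lemma}\label{phase}
Assume (H1) or (H2). Every hard string of length $\tau<T$ has at least one of the following properties.
\begin{itemize}
\item[(i)] Its extension by zeros to length $T$ has $|Z_T|_T\ge\theta_T$.
\item[(ii)] It has a hard extension of some length $\tau'\in(\tau,T]$ with at most $2\phi(\tau'-\tau)$ additional ones.
\end{itemize}
\end{lemma}
\begin{proof}
Throughout, $Z_s$ and $\tilde u_i$ refer to the extension by zeros. Call an index $i\in(\tau,T]$ \textit{light} if
\[
|\tilde u_i|\Gamma^{i-\tau}\le4\cdot32^{-(i-\tau)}\theta_\tau,
\]
and \textit{heavy} otherwise.

\textit{Step 1: If at most $2m$ indices are heavy, then (i) holds.} Apply hardness at $\tau$ with $g$ equal to the heavy inputs. By \eqref{semi} and \eqref{noise},
\[
|Z_T|_\tau\ge\theta_\tau\Big(1-\frac4{31}-\frac1{\Gamma^3-1}\Big)\ge\frac{\theta_\tau}2 .
\]
Hence $|Z_T|_T\ge\Gamma^{-(T-\tau)}\theta_\tau/2\ge\theta_T$. This settles the case $T-\tau<m$. From now on we assume that $T-\tau\ge m$ and that (ii) fails, and we count the heavy indices.

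\textit{Step 2: Each later state nearly has a sparse cancellation.} For $\tau+m\le s\le T$, put
\[
s^+=\min\{T,\ s+\lceil\phi(s-\tau)\rceil\}.
\]
Extend the given string by zeros up to $s$ and by ones on $(s,s^+]$. Since $\phi m\ge1$, this adds at most $2\phi(s^+-\tau)$ ones. The extension is therefore not hard, and we choose a sequence $g$ that witnesses this.

Let $g^s$ be $g$ plus the normalized inputs applied at indices in $(s,s^+]$ along this extension. No energy arrives in these blocks, so at most $K$ of those inputs are nonzero. Thus $g^s$ is supported after $s$ and has at most $3m$ nonzero entries, of which at most $K$ lie in $(s,s^+]$. Moreover,
\begin{equation}\label{near}
|Z_s+g^s|_s\le\theta_s .
\end{equation}
For $s=T$, this is the failure of hardness itself. For $s<T$, \eqref{semi} and \eqref{noise} bound the left side by $\Gamma^{s^+-s}\theta_{s^+}+\theta_s/(\Gamma^3-1)\le\theta_s$.

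\textit{Step 3: These cancellations predict the inputs.} Let $e_i$ be the unit sequence at $i$. For $\tau+m\le r<T$, put
\begin{align*}
\Delta^r&=g^r-g^{r+1}-\tilde u_{r+1}e_{r+1}\\
&=(Z_r+g^r)-(Z_{r+1}+g^{r+1})+\tilde w_{r+1}e_{r+1}.
\end{align*}
By the first line, $\Delta^r$ has at most $6m+1$ nonzero entries. By the second line and \eqref{near}, $|\Delta^r|_r\le\theta_r+2\Gamma\theta_{r+1}\le2\theta_r$. Lemma \ref{sparse} and \eqref{semi} give $|\Delta^r_i|\le2\Gamma^{i-r}\theta_r$ for $i>r$.

For $\tau+m\le s<i\le T$, the sum $\sum_{r=s}^{i-1}\Delta_i^r$ telescopes to $g_i^s-\tilde u_i$, because $g^i_i=0$. Hence
\[
|\tilde u_i-g_i^s|\le4\Gamma^{i-s}\theta_s .
\]
Suppose that $i\in(s,s^+]$ and $g_i^s=0$, and let $\ell=s-\tau$. Then $i-s\le\ell$ and $i-\tau\le2\ell$, so
\[
|\tilde u_i|\Gamma^{i-\tau}\le4\Gamma^{3\ell}R^{-\ell}\theta_\tau=4\Gamma^{-\ell}\theta_\tau\le4\cdot32^{-(i-\tau)}\theta_\tau .
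\]
Every such index is light. In particular, each interval $(s,s^+]$ contains at most $K$ heavy indices.

\textit{Step 4: Counting.} Start at $s=\tau+m$ and apply $s\mapsto s^+$ a total of $\lfloor m/K\rfloor$ times. Each application multiplies $s-\tau$ by at least $1+\phi$, unless it reaches $T$. Together with $(\tau,\tau+m]$, the resulting intervals cover $(\tau,\min\{T,\tau+T^*\}]$. They contain at most $m+K\lfloor m/K\rfloor\le2m$ heavy indices. Under (H1) there are no other indices, and Step 1 applies.

Under (H2), consider $i\in(\tau+T^*,T]$ and put $s=i-W-1$. Then $s-\tau\ge m+(W+1)/\phi$, so $i\in(s,s^+]$. During the dry blocks that follow $s$, the actuator is ready as long as its battery is nonempty. A $W$-prompt policy therefore has an empty battery after their first $W$ slots. Hence $g_i^s=0$, and $i$ is light. Step 1 applies again.
\end{proof}

\subsection{Completion of the Proof}

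Apply Lemma \ref{phase} repeatedly, starting from the empty string. A hard string of length $T$ has $|Z_T|_T\ge\theta_T$, by taking $g=0$. We therefore end with a string of length $T$ that has at most $2\phi T$ ones and satisfies $|Z_T|_T\ge\theta_T$. Its conditional probability is at least $\pi^{2\phi bT}2^{-T}$. On it, \eqref{state} and $T\ge2n$ give
\[
\|x_{t_0+bT+1}\|\ge a^{bT/2}64^{-T}\theta_T\ge a^{bT/2}R^{-2T}.
\]
Averaging over the fixed randomness and using \eqref{consts}, we obtain
\begin{align*}
\E\|x_{t_0+bT+1}\|^2&\ge2^{-T-1}\,\pi^{2\phi bT}2^{-T}\,a^{bT}R^{-4T}\\
&\ge8^{-T}a^{bT/2}R^{-4T}\ge(R/8)^T\ge e^T .
\end{align*}
This proves \eqref{claim}. \hfill$\square$

\end{document}
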